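# ON THE BURKE–MORÉ IDENTIFICATION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Moré considered feasible sequences that converge to a nondegenerate stationary point in the relative interior of a quasi-polyhedral face of a closed convex set. They proved that such a sequence eventually stays in the relative interior of the face exactly when its projected gradients tend to zero. A short proof of this theorem is given, with no change in the hypotheses. The proof starts from the definitions, and its main step compares two normal vectors along a single direction. The same step gives, in the limit, the best lower bound on the projected gradient at nearby points outside the face.

**Key words.** active constraints, finite identification, projected gradient, quasi-polyhedral face, nondegeneracy

**AMS(MOS) subject classifications.** 65K05, 90C25, 90C30

**1. Introduction.** Let $\Omega\subset R^n$ be nonempty, closed and convex, and let $f:R^n\to R$ be continuously differentiable on $\Omega$. Many algorithms for the problem

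$$\min\{f(x):x\in\Omega\} \tag{1.1}$$

reach the face of $\Omega$ that contains their limit after finitely many steps. Burke and Moré [1988, Theorem 3.4] determined when this happens, assuming that the limit is a nondegenerate stationary point in the relative interior of a quasi-polyhedral face. Feasible iterates then settle in that relative interior if and only if their projected gradients tend to zero. Our purpose is to give a simpler proof of this result.

The theorem grew out of two studies of the gradient projection method. Dunn [1987] supplied the geometric notion of nondegeneracy. Calamai and Moré [1987] defined the projected gradient and obtained an identification result for polyhedra. The proof of Burke and Moré first shows that the normal cone has a constant value $N(F)$ on the relative interior of a face $F$. It then shows that, for a quasi-polyhedral face, $F+N(F)$ has interior $\operatorname{ri}(F)+\operatorname{ri}(N(F))$. Finally, each iterate is moved along a normal vector into this open set and recovered by projection onto $\Omega$.

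Burke and Moré [1994] later removed the nondegeneracy assumption for polyhedra. Extensions to curved surfaces and to partly smooth sets and functions are due to Wright [1993], Hare and Lewis [2004], and Drusvyatskiy and Lewis [2014]. To reach the original theorem through partial smoothness, one verifies that property along the face and then calls on a more general identification theorem, which carries the difficulty. The recent treatment of Qin and Liang [2025] again proceeds by showing that a union of translated sets has an interior point.

We argue instead as follows. Let $x^*$ be the limit and $g=-\nabla f(x^*)$. If a feasible point $x$ near $x^*$ is outside the face, let $e$ be the unit vector pointing to $x$ from the nearest point of the face. Then every normal vector $d$ at $x$ satisfies

$$(g,e)+\delta\le 0\le(d,e), \tag{1.2}$$

where $\delta>0$ does not depend on $x$. The left inequality comes from nondegeneracy, and the right one is the definition of a normal vector. Thus the normal cone at $x$ stays at distance at least $\delta$ from $g$, whereas at points of the face it contains $g$. The theorem follows from this alternative.

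The ideas behind (1.2) have a history. Perturbing an interior vector in the direction of the error is the classical route to finite termination at a sharp solution; see Rockafellar [1976], and Burke and Ferris [1993] for sets of weak sharp minima. Flåm [1992] studied finite convergence and identification in continuous time. Comparing a point with its nearest point on the active manifold is also familiar in the theory of partial smoothness. In particular, (1.2) is a form of the proximal aiming inequality of Davis, Drusvyatskiy and Jiang [2021]. They start from a manifold that has the identification property and deduce aiming under a regularity condition. Our observation is that, for a quasi-polyhedral face, the inequality can be read directly from the hypotheses and then replaces the structure theory of faces.

Section 2 contains the definitions, and § 3 contains the proof. No outside result on faces or identification is used. The remaining sections are not needed for the theorem. In § 4 we derive an identification condition for a single step of an algorithm, and in § 5 we show that the constant provided by the proof cannot be improved.

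**2. Faces and cones.** Fix an inner product $(\cdot,\cdot)$ on $R^n$. Norms, distances and gradients refer to this inner product. We write $\operatorname{aff}(C)$ and $\operatorname{ri}(C)$ for the affine hull and relative interior of a set $C$, and $P_C$ for the nearest point mapping when $C$ is closed and convex. The *normal cone* and *tangent cone* at $x\in\Omega$ are

$$N(x)=\{u:(u,z-x)\le0\ \text{ for all } z\in\Omega\},\qquad T(x)=\{v:(u,v)\le 0\ \text{ for all } u\in N(x)\}.$$

A *face* of $\Omega$ is a convex subset $F$ that contains every segment in $\Omega$ whose relative interior meets $F$. The following definition is that of Burke and Moré [1988]. In it, $\operatorname{lin}\{T(x)\}$ denotes the largest subspace in $T(x)$.

DEFINITION 2.1. A face $F$ is *quasi-polyhedral* if $\operatorname{aff}(F)=x+\operatorname{lin}\{T(x)\}$ whenever $x\in\operatorname{ri}(F)$.

Both $v$ and $-v$ belong to $T(x)$ exactly when $v$ is orthogonal to $N(x)$. Hence, at a point $x^*\in\operatorname{ri}(F)$, the definition says that

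$$\operatorname{aff}(F)=x^*+S^\perp,\qquad S=\operatorname{span}N(x^*). \tag{2.1}$$

If $u\in N(x^*)$ and $y\in\operatorname{aff}(F)$, then $(u,y)=(u,x^*)$ by (2.1). Therefore

$$(u,z-y)\le0\qquad\text{for all } u\in N(x^*),\ z\in\Omega,\ y\in\operatorname{aff}(F). \tag{2.2}$$

The *projected gradient* at $x\in\Omega$ is $\nabla_\Omega f(x)=P_{T(x)}(-\nabla f(x))$. The next formula is well known, and is usually obtained from the Moreau decomposition. We include a direct verification.

LEMMA 2.2. *If $x\in\Omega$, then $\|\nabla_\Omega f(x)\|=\operatorname{dist}(-\nabla f(x),N(x))$.*

*Proof.* Put $h=-\nabla f(x)$ and $p=P_{T(x)}(h)$. For $v\in T(x)$ or $v=-p$, the point $p+tv$ lies in $T(x)$ when $0\le t\le1$, so the minimality of $\|h-p\|$ gives $(h-p,v)\le0$. The choices $v=z-x$ with $z\in\Omega$ show that $h-p\in N(x)$, and thus $\operatorname{dist}(h,N(x))\le\|p\|$. The choice $v=-p$ shows that $\|p\|^2\le(h,p)\le(h-u,p)$ for every $u\in N(x)$, and thus $\|p\|\le\|h-u\|$. □

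**3. Nondegeneracy and identification.** A point $x^*\in\Omega$ is *stationary* for (1.1) if the vector

$$g=-\nabla f(x^*)$$

belongs to $N(x^*)$. We use the nondegeneracy condition of Dunn [1987].

DEFINITION 3.1. A stationary point $x^*$ is *nondegenerate* if $g\in\operatorname{ri}(N(x^*))$.

Suppose that $x^*$ is nondegenerate and lies in the relative interior of a quasi-polyhedral face $F$. Each of the two relative interiors provides a radius. Since $0\in N(x^*)$, the affine hull of $N(x^*)$ is $S$, so there is a $\delta>0$ such that

$$g+\delta e\in N(x^*)\qquad\text{for every unit vector } e\in S. \tag{3.1}$$

There is also a $\rho>0$ such that

$$y\in\operatorname{ri}(F)\qquad\text{for every } y\in\operatorname{aff}(F)\text{ with }\|y-x^*\|<\rho. \tag{3.2}$$

LEMMA 3.2. *Let $x^*$ be a nondegenerate stationary point in the relative interior of a quasi-polyhedral face $F$, and let $\delta$ and $\rho$ satisfy* (3.1) *and* (3.2). *Let $x\in\Omega$ with $\|x-x^*\|<\rho$.*

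(a) *If $x\in\operatorname{ri}(F)$, then $\operatorname{dist}(g,N(x))=0$.*

(b) *If $x\notin\operatorname{ri}(F)$, then $\operatorname{dist}(g,N(x))\ge\delta$.*

*Proof.* For (a), take $u=g$ and $y=x$ in (2.2). This gives $g\in N(x)$.

For (b), let $y$ be the orthogonal projection of $x$ onto $\operatorname{aff}(F)$. Then $\|y-x^*\|\le\|x-x^*\|<\rho$, so $y\in\operatorname{ri}(F)$. In particular, $y\in\Omega$ and $y\ne x$. By (2.1), the unit vector $e=(x-y)/\|x-y\|$ lies in $S$. For every $d\in N(x)$ we now have

$$(g+\delta e,e)\le0\le(d,e).$$

The left inequality is (2.2) with $u=g+\delta e$ and $z=x$. The right inequality holds because $y\in\Omega$. Hence $\delta\le(d-g,e)\le\|d-g\|$. □

We can now prove the theorem of Burke and Moré.

THEOREM 3.3. *Let $\Omega\subset R^n$ be nonempty, closed and convex, and let $f$ be continuously differentiable on $\Omega$. Let $x^*$ be a nondegenerate stationary point in the relative interior of a quasi-polyhedral face $F$. For any sequence $\{x_k\}$ in $\Omega$ with limit $x^*$,*

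$$x_k\in\operatorname{ri}(F)\ \text{ for all large } k\quad\Longleftrightarrow\quad\nabla_\Omega f(x_k)\to0.$$

*Proof.* Lemma 2.2 and the triangle inequality give

$$\big|\,\|\nabla_\Omega f(x)\|-\operatorname{dist}(g,N(x))\,\big|\le\|\nabla f(x)-\nabla f(x^*)\|,\qquad x\in\Omega. \tag{3.3}$$

Thus $\nabla_\Omega f(x_k)\to0$ if and only if $\operatorname{dist}(g,N(x_k))\to0$. For large $k$, Lemma 3.2 shows that this distance is zero when $x_k\in\operatorname{ri}(F)$ and at least $\delta$ otherwise. It therefore tends to zero if and only if $x_k\in\operatorname{ri}(F)$ for all large $k$. □

Nothing in this argument corresponds to the description of the interior of $F+N(F)$ in Theorem 2.8 of Burke and Moré [1988]. The general theorems on faces, the bipolar theorem, the sum rule for relative interiors and the projection onto $\Omega$ are also absent. The only properties of $F$ that were used are $F\subset\Omega$, $x^*\in\operatorname{ri}(F)$, and equation (2.1) at the single point $x^*$.

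The two corollaries that Burke and Moré drew from their theorem follow quickly. If, in Theorem 3.3, the cone $N(x^*)$ has an interior point, then (2.1) gives $F=\{x^*\}$. In that case $\nabla_\Omega f(x_k)\to0$ forces $x_k=x^*$ for large $k$. The other corollary concerns a polyhedron

$$\Omega=\{x:(c_j,x)\ge b_j,\ j=1,\dots,m\}, \tag{3.4}$$

for which the active set at $x$ is $A(x)=\{j:(c_j,x)=b_j\}$.

COROLLARY 3.4. *Let $f$ be continuously differentiable on the polyhedron* (3.4), *and let $x_k\in\Omega$ tend to a nondegenerate stationary point $x^*$. Then $\nabla_\Omega f(x_k)\to0$ exactly when $A(x_k)=A(x^*)$ for all large $k$.*

*Proof.* Let $L$ be the subspace orthogonal to all $c_j$ with $j\in A(x^*)$, and put $F=\Omega\cap(x^*+L)$. All points of $x^*+L$ close to $x^*$ are feasible. Hence $\operatorname{aff}(F)=x^*+L$, $x^*\in\operatorname{ri}(F)$, and $L\subset S^\perp$. Since $-c_j\in N(x^*)$ for $j\in A(x^*)$, we also have $S^\perp\subset L$. Thus (2.1) holds, and the proof of Theorem 3.3 applies. For feasible $x$ close to $x^*$ we have $A(x)\subset A(x^*)$, and so the conditions $A(x)=A(x^*)$, $x\in F$ and $x\in\operatorname{ri}(F)$ are equivalent. □

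**4. Algorithms and subproblems.** Lemma 3.2 makes no reference to a sequence, so it can be applied to one step of an algorithm. Given $x\in\Omega$ and a self-adjoint operator $B$, consider the subproblem

$$\min\{(\nabla f(x),s)+\tfrac12(s,Bs):x+s\in\Omega\}. \tag{4.1}$$

This is the sequential quadratic programming subproblem studied by Burke and Moré [1988]. The choice $B=\alpha^{-1}I$ with $\alpha>0$ yields the gradient projection step $x+s=P_\Omega(x-\alpha\nabla f(x))$.

THEOREM 4.1. *Let $x^*$, $F$, $\delta$ and $\rho$ be as in Lemma* 3.2. *If $s$ is a stationary point of* (4.1) *with*

$$\|x+s-x^*\|<\rho,\qquad\|\nabla f(x)+Bs-\nabla f(x^*)\|<\delta,$$

*then $x+s\in\operatorname{ri}(F)$.*

*Proof.* Stationarity means that $-\nabla f(x)-Bs\in N(x+s)$. Hence $\operatorname{dist}(g,N(x+s))<\delta$, and Lemma 3.2 gives the result. □

In particular, let $s_k$ be stationary for (4.1) with $x=x_k$ and $B=B_k$. If $x_k\to x^*$, $s_k\to0$ and $\{B_k\}$ is bounded, then $x_k+s_k\in\operatorname{ri}(F)$ for all large $k$. This recovers a conclusion of Burke and Moré [1988, § 4]. For explicit identification estimates in other settings, see Bomze, Rinaldi and Zeffiro [2020] and Qin and Liang [2025].

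**5. The best constant.** For a stationary point $x^*$, with $g$ and $S$ as before, define

$$\delta^*=\inf\{\|u-g\|:u\in S,\ u\notin N(x^*)\},$$

where an infimum over the empty set is $+\infty$. Then $x^*$ is nondegenerate exactly when $\delta^*>0$, and (3.1) holds whenever $0<\delta<\delta^*$. We show that no larger constant is possible in Lemma 3.2.

THEOREM 5.1. *Let $f$ be continuously differentiable on the closed convex set $\Omega$, and let $x^*$ be a stationary point in the relative interior of a quasi-polyhedral face $F$. Then*

$$\liminf_{x\to x^*,\ x\in\Omega\setminus\operatorname{ri}(F)}\|\nabla_\Omega f(x)\|=\delta^*. \tag{5.1}$$

*Proof.* Inequality (3.3) does not require nondegeneracy, so we may replace $\|\nabla_\Omega f(x)\|$ by $\operatorname{dist}(g,N(x))$. The lower limit is at least $\delta^*$: this is trivial if $\delta^*=0$, and follows from Lemma 3.2 otherwise.

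For the reverse inequality, take any $u\in S$ with $u\notin N(x^*)$. For $t>0$ put

$$x_t=P_\Omega(x^*+tu),\qquad v_t=(x_t-x^*)/t,\qquad d_t=u-v_t.$$

The optimality condition for the projection gives $d_t\in N(x_t)$. Since also $g\in N(x^*)$,

$$(g,v_t)\le0\le(d_t,v_t)=(u,v_t)-\|v_t\|^2. \tag{5.2}$$

Hence $\|v_t\|\le\|u\|$, and $x_t\to x^*$ as $t\to0$. If $x_t$ were in $F$, then (2.1) would give $(u,v_t)=0$, and (5.2) would give $v_t=0$. This would imply $u=d_t\in N(x^*)$, so $x_t\notin F$. Finally, (5.2) shows that

$$\|u-g\|^2=\|d_t-g\|^2+2(d_t-g,v_t)+\|v_t\|^2\ge\operatorname{dist}(g,N(x_t))^2.$$

The lower limit is therefore at most $\|u-g\|$. Taking the infimum over $u$ completes the proof. □

The left side of (5.1) is the modulus of identifiability of Lewis and Tian [2022], whose Example 2.5 states the analogous formula for a maximum of smooth functions. The case $\delta^*=0$ shows that the equivalence in Theorem 3.3 fails, for some sequence, at every degenerate stationary point in $\operatorname{ri}(F)$. This agrees with the result of Drusvyatskiy and Lewis [2014] that identification of a manifold requires nondegeneracy.
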